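\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sagg}{\sigma_{\mathrm{agg}}^2}

\begin{document}

\title{A Short Convergence Proof for Reliability-Weighted\\
Hierarchical Federated Learning in VANETs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical federated learning in vehicular ad hoc networks (VANETs) can weight each vehicle's update by its measured reliability. HaghighiFard and Coleri state a stationarity bound for such a scheme and derive it from mean-square estimates of the local drift and of the gradient error. This paper gives a proof that needs neither estimate. Averaging the gradients over vehicles and mini-batches first turns a communication round into a sequence of vectors that starts near the true gradient and moves slowly. Two one-line inequalities and the usual descent step then give a stationarity bound under the same five assumptions, for learning rates up to four times larger. The argument also exposes a tacit step in the original proof: the bound on the stochastic gradients must survive the adaptive weighting. When it does, all four constants improve. We recover the original inequality even if the weighting inflates that bound by a factor of $\sqrt{20}$, which covers every network with mean cluster size at most $20$. An example shows that, with no such proviso, the original inequality is false.
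\end{abstract}

\begin{IEEEkeywords}
Hierarchical federated learning, adaptive aggregation, nonconvex optimization, vehicular networks.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning lets vehicles train a common model while their sensor data stay on board. Because vehicles differ in data quality and connectivity, it is natural to give more influence to those that validate well and report often. The AERO-HMTFL framework of HaghighiFard and Coleri~\cite{hc} does this in two tiers: cluster heads form reliability-weighted averages of a shared autoencoder, and the Evolved Packet Core (EPC) averages the results. Its main theorem~\cite[Theorem~1]{hc} bounds the average squared gradient norm of the EPC iterates. However, the proof follows each vehicle separately through two auxiliary lemmas, although the theorem depends on the local trajectories only through the mean and variance of their aggregate. This detour lengthens the argument, and it conceals the correlation between a vehicle's trajectory and its weight.

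\subsection{Related Work}

The nonconvex analysis of stochastic gradient descent (SGD) sums a one-step descent inequality~\cite{gl}. Ajalloeian and Stich~\cite[Sec.~4.1]{as} give the version for biased gradients, and Yu, Yang, and Zhu~\cite{yyz} complete the same square for local SGD. The descent step below is this standard calculation, written out in full. It leaves open the part that is specific to federated learning, which is to bound the bias of a round.

That bias is usually controlled through a mean-square bound on the drift of each local model~\cite{stich,yyz}, followed by a mean-square bound on the resulting gradient error. The proof in~\cite{hc} has this form, and it is the only proof of its theorem known to us. The shortest alternative we can assemble from earlier work replaces its descent step by that of~\cite{as} and retains both estimates. Treating a round as one biased step, with an error floor due to mismatched weights, appears in~\cite{fednova}. Wang \emph{et al.}~\cite{wang} advocate averaging over clients before taking norms, as a way to measure heterogeneity. We use that order of operations to shorten the proof.

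Data-dependent aggregation requires additional care. Biased client selection is known to create an error floor~\cite{cho}. Recent analyses assume that selection is independent of the fresh randomness~\cite{morishita}, or control the concentration of the weights~\cite{lbw,fgrpo}. The closest is FedLBW~\cite{lbw}, which uses validation-based weights. It states a per-client gradient-drift lemma containing the same arithmetic sum as our bias bound, together with two further lemmas. Our Proposition~\ref{prop:suff} uses the bounded-weight idea of~\cite{lbw,fgrpo}. No condition of either kind is imposed in~\cite{hc}.

\subsection{Main Contributions}

This paper analyzes the averaged gradients of a round directly and obtains the following results.
\begin{itemize}
\item We prove a stationarity bound under exactly the assumptions of~\cite{hc}, with no auxiliary lemma. The drift and gradient-error lemmas are replaced by the first-moment inequalities~\eqref{eq:start} and~\eqref{eq:step}.
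\item We deduce the inequality of~\cite{hc} under a weaker condition than the one its proof uses tacitly. Under that tacit condition, the constants $(4,6,6,2)$ improve to $(2,\frac12,2,1)$.
\item We show that some such condition is unavoidable. For unrestricted adaptive weights, the inequality of~\cite{hc} fails, whatever absolute constants are placed in it.
\end{itemize}

Section~II recalls the model, and Section~III contains the complete proof. Section~IV examines the effect of adaptive weights and is not needed for that proof. Section~V closes the paper.

\section{System Model}

We use the model of~\cite{hc}. There are $N$ vehicles acting as cluster members (CMs). At the start of round $r$, the participating CMs are partitioned into a nonempty family $\mathcal{C}_r$ of clusters. Each participant starts from the shared parameter, $\theta_i^{(r,0)}=\theta^{(r)}$, and takes $\tau$ steps
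\begin{equation}
\theta_i^{(r,s+1)}=\theta_i^{(r,s)}-\eta\,v_i^{(r,s)},
\qquad s=0,\ldots,\tau-1,
\end{equation}
where $v_i^{(r,s)}=v_i(\theta_i^{(r,s)};\xi_i^{(r,s)})$ is a stochastic gradient computed on a fresh mini-batch. The initial point $\theta^{(1)}$ is fixed.

After training, CM $i$ reports a validation score $q_i^{(r)}\in[0,1]$. Let $\mathrm{HistAcc}_i^{(r)}$ be the mean of its scores up to and including round $r$, and let $\mathrm{Freq}_i^{(r)}$ be the fraction of these $r$ rounds in which it took part. For $i\in C\in\mathcal{C}_r$, its reliability and effective weight are
\begin{equation}
\label{eq:weights}
\mathrm{Rel}_i^{(r)}=\lambda_{\mathrm{acc}}\mathrm{HistAcc}_i^{(r)}
+\lambda_{\mathrm{freq}}\mathrm{Freq}_i^{(r)},
\qquad
a_i^{(r)}=\frac{1}{|\mathcal{C}_r|}\,
\frac{\mathrm{Rel}_i^{(r)}}{\sum_{j\in C}\mathrm{Rel}_j^{(r)}},
\end{equation}
where $\lambda_{\mathrm{acc}},\lambda_{\mathrm{freq}}\geq0$ sum to one. Nonparticipants have weight zero, so $a^{(r)}$ is a probability vector. The two aggregation tiers together produce
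\begin{equation}
\label{eq:update}
\theta^{(r+1)}=\sum_i a_i^{(r)}\theta_i^{(r,\tau)}=\theta^{(r)}-\eta H^{(r)},
\qquad
H^{(r)}=\sum_i a_i^{(r)}\sum_{s=0}^{\tau-1}v_i^{(r,s)}.
\end{equation}

\section{Convergence Analysis}

\subsubsection{Global Objective}

As in~\cite{hc}, each local objective $F_i$ is a function of the shared parameter alone, and the task-specific heads enter only through the gradient oracle. For a fixed probability vector $p$, let $F=\sum_i p_iF_i$. The quantity to be bounded is
\begin{equation}
A_R=\frac1R\sum_{r=1}^{R}\E\|\nabla F(\theta^{(r)})\|^2 .
\end{equation}
Let $\mathcal{F}_r$ contain the history before round $r$, together with the participants and clusters of round $r$. We write $\E_r=\E[\,\cdot\mid\mathcal{F}_r]$.

\subsubsection{Assumptions}

The five assumptions are those of~\cite{hc}.

\textbf{Assumption 1 (Smoothness):}
Every gradient $\nabla F_i$ is $L$-Lipschitz. The same is then true of $\nabla F$, and integration along a segment gives
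\begin{equation}
\label{eq:smooth}
F(y)\leq F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
\end{equation}

\textbf{Assumption 2 (Stochastic Gradients):}
At every $\theta$, a fresh mini-batch satisfies $\E_\xi v_i(\theta;\xi)=\nabla F_i(\theta)$ and $\E_\xi\|v_i(\theta;\xi)\|^2\leq G^2$. In particular, $\|\nabla F_i\|\leq G$.

\textbf{Assumption 3 (Aggregate Noise):}
In every round,
\begin{equation}
\E_rH^{(r)}=\E_r\sum_i a_i^{(r)}\sum_{s=0}^{\tau-1}\nabla F_i(\theta_i^{(r,s)}),
\qquad
\E_r\|H^{(r)}-\E_rH^{(r)}\|^2\leq\tau\sagg .
\end{equation}

\textbf{Assumption 4 (Weight Mismatch):}
The deviation from the target weights is measured by $\delta_r=\sum_i|\E_ra_i^{(r)}-p_i|$.

\textbf{Assumption 5 (Lower Bound):}
We have $F\geq F_\star>-\infty$, and we put $\Delta=F(\theta^{(1)})-F_\star$.

\subsubsection{Target Bound}

For $\eta\tau\leq1/(4L)$, Theorem~1 of~\cite{hc} asserts that
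\begin{equation}
\label{eq:target}
A_R\leq\frac{4\Delta}{\eta\tau R}+6L^2\eta^2\tau^2G^2
+\frac{6G^2}{R}\sum_{r=1}^{R}\E\delta_r^2+2L\eta\sagg .
\end{equation}
We have written $\E\delta_r^2$ for the $\delta_r^2$ of~\cite{hc}, because $\delta_r$ may depend on the history.

Let $\Gamma$ be the smallest constant such that, almost surely and for all $r$ and $s$,
\begin{equation}
\label{eq:gamma}
\E_r\sum_i a_i^{(r)}\|v_i^{(r,s)}\|\leq\Gamma .
\end{equation}
This adds no assumption, since $\E_r\|v_i^{(r,s)}\|\leq G$ gives $\Gamma\leq NG$. If the weights are independent of the current mini-batches given $\mathcal{F}_r$, the expectation factors and $\Gamma\leq G$. The proof of~\cite[Lemma~2]{hc} tacitly treats the weights in this way when it applies a per-vehicle drift bound to the weighted average. Proposition~\ref{prop:counter} shows that~\eqref{eq:target} can fail otherwise, so we keep $\Gamma$ visible.

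\subsubsection{Main Convergence Result}

\begin{theorem}[Stationarity of the EPC Iterates]
\label{thm:main}
Under Assumptions~1--5, if $\eta\tau\leq1/L$, then
\begin{equation}
\label{eq:main}
A_R\leq\frac{2\Delta}{\eta\tau R}
+\frac1R\sum_{r=1}^{R}\E\Big[\big(G\delta_r+\tfrac12L\eta\tau\Gamma\big)^2\Big]
+L\eta\sagg .
\end{equation}
In particular, \eqref{eq:target} holds whenever $\Gamma\leq\sqrt{20}\,G$.
\end{theorem}

\begin{IEEEproof}
Fix $r$, and put $h=\nabla F(\theta^{(r)})$ and $g_s=\E_r\sum_i a_i^{(r)}\nabla F_i(\theta_i^{(r,s)})$. All CMs start at $\theta^{(r)}$, and one local step changes $\nabla F_i$ by at most $L\eta\|v_i^{(r,s)}\|$. Hence
\begin{align}
\|g_0-h\|&=\Big\|\sum_i\big(\E_ra_i^{(r)}-p_i\big)\nabla F_i(\theta^{(r)})\Big\|\leq G\delta_r,
\label{eq:start}\\
\|g_{s+1}-g_s\|&\leq L\eta\,\E_r\sum_i a_i^{(r)}\|v_i^{(r,s)}\|\leq L\eta\Gamma .
\label{eq:step}
\end{align}
Thus $\|g_s-h\|\leq G\delta_r+sL\eta\Gamma$. By Assumption~3, $m=\E_rH^{(r)}/\tau$ is the mean of $g_0,\ldots,g_{\tau-1}$, so $\|m-h\|\leq G\delta_r+\frac12L\eta\tau\Gamma$.

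Assumption~3 also gives $\E_r\|H^{(r)}\|^2\leq\tau^2\|m\|^2+\tau\sagg$. Applying~\eqref{eq:smooth} to~\eqref{eq:update}, and then using $L\eta\tau\leq1$, we get
\begin{align}
\frac{2}{\eta\tau}\,\E_r\big[F(\theta^{(r+1)})-F(\theta^{(r)})\big]
&\leq-2\langle h,m\rangle+L\eta\tau\|m\|^2+L\eta\sagg\nonumber\\
&\leq-\|h\|^2+\|m-h\|^2+L\eta\sagg .
\label{eq:descent}
\end{align}
Take expectations and average over $r=1,\ldots,R$. The left side telescopes to at least $-2\Delta/(\eta\tau R)$, which proves~\eqref{eq:main}. The last claim follows from the scalar inequality $(x+y)^2\leq6x^2+\frac65y^2$, since $\frac65\cdot\frac14\cdot20=6$.
\end{IEEEproof}

\textit{Convergence Remark:}
If $\Gamma\leq G$, then $(x+y)^2\leq2x^2+2y^2$ turns~\eqref{eq:main} into~\eqref{eq:target} with constants $(2,\frac12,2,1)$ in place of $(4,6,6,2)$.

No instance satisfying Assumptions~1--5 is excluded by Theorem~\ref{thm:main}. Assumption~2 stays true when $G$ is increased, so~\eqref{eq:target} always holds with the admissible constant $\max\{G,\Gamma/\sqrt{20}\}$ in the role of $G$. The asymptotic conclusion of~\cite{hc} also holds with no proviso, because the bound $\Gamma\leq NG$ does not involve $\eta$. That is, with the other constants fixed, $A_R\to0$ whenever $\eta\to0$, $\eta R\to\infty$, and $R^{-1}\sum_r\E\delta_r^2\to0$.

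\section{Evaluation of the Bound Under Adaptive Weights}

Validation scores are computed after local training, so the weights~\eqref{eq:weights} do depend on the current mini-batches. We first give conditions under which this dependence is harmless, and then an instance in which it is not.

\subsection{Settings That Preserve the Original Constants}

\begin{proposition}[Bounds on $\Gamma$]
\label{prop:suff}
If $\|v_i^{(r,s)}\|\leq G$ almost surely, then $\Gamma\leq G$. More generally, Assumption~2 gives $\Gamma\leq\sqrt K\,G$ provided that, in every round, either (a) the mean cluster size is at most $K$, or (b) every participant has reliability at least $1/K$.
\end{proposition}

\begin{IEEEproof}
The first claim holds because the weights sum to one. For $i\in C\in\mathcal{C}_r$, put $b_i=1/|\mathcal{C}_r|$ if (a) holds, and $b_i=K/(|\mathcal{C}_r||C|)$ otherwise. These numbers are $\mathcal{F}_r$-measurable and sum to at most $K$. Since reliabilities are at most one, \eqref{eq:weights} gives $a_i^{(r)}\leq b_i$. By Jensen's inequality,
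\[
\Big(\E_r\sum_i a_i^{(r)}\|v_i^{(r,s)}\|\Big)^2
\leq\E_r\sum_i a_i^{(r)}\|v_i^{(r,s)}\|^2
\leq\sum_i b_iG^2\leq KG^2 .
\]
\end{IEEEproof}

Thus~\eqref{eq:target} holds with the original $G$, however the scores depend on the data, if the mean cluster size is at most $20$ or all reliabilities are at least $0.05$.

\subsection{Failure for Unrestricted Weights}

In a large cluster, the scores can single out vehicles that drew a rare pair of mini-batches whose noise cancels. Assumption~3 does not detect this.

\begin{proposition}[A Proviso Is Necessary]
\label{prop:counter}
There is an instance with weights~\eqref{eq:weights} and independent mini-batches that satisfies Assumptions~1--5 and $\eta\tau\leq1/(4L)$, but violates~\eqref{eq:target}. The same is true if $(4,6,6,2)$ are replaced by any absolute constants.
\end{proposition}

\begin{IEEEproof}
\emph{Construction.} Fix $\eta\leq1/8$ and a run of $R$ rounds with $\tau=2$, in which all $N$ CMs participate in a single cluster. Let $F_i(\theta)=\sin\theta$ on $\mathbb{R}$, $p_i=1/N$, and $\theta^{(1)}=0$. Put $M=\pi/\eta-1$ and $v_i(\theta;\xi)=\cos\theta+\xi$. The samples $\xi$ are independent, equal to $M$ and to $-M$ with probability $1/(2M^2)$ each, and zero otherwise. Assumptions~1, 2, and~5 hold with $L=1$, $G^2=2$, and $\Delta=1$.

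Let $S_r$ be the set of CMs that draw the pair $(M,-M)$ in round $r$. With $\epsilon=N^{-2}$, choose
\[
q_i^{(r)}=\epsilon^{R-r}\,\mathbf{1}\{i\in S_r\},
\qquad
\lambda_{\mathrm{freq}}=\epsilon^R\lambda_{\mathrm{acc}} .
\]
By~\eqref{eq:weights}, $a_i^{(r)}$ is proportional to $\mathbf{1}\{i\in S_r\}+c_i$, where
\[
c_i=\sum_{k<r}\epsilon^{r-k}\,\mathbf{1}\{i\in S_k\}+r\epsilon^r .
\]
The $c_i$ are positive and $\mathcal{F}_r$-measurable, and $\sum_ic_i\leq2R/N$. The set $S_r$ is independent of $\mathcal{F}_r$ and is empty with probability $(1-1/(4M^4))^N$. Below, $o(1)$ refers to $N\to\infty$ with $\eta$ and $R$ fixed, uniformly over rounds and histories.

\emph{Mean of the noise.} The sum $Z_i=\xi_i^{(r,0)}+\xi_i^{(r,1)}$ has mean zero and vanishes when $i\in S_r$. It therefore also has mean zero given $i\notin S_r$. By independence, $\E[Z_i\mid\mathcal{F}_r,S_r]=0$. The weights are determined by $\mathcal{F}_r$ and $S_r$, so $\E_r\sum_ia_i^{(r)}Z_i=0$. This is the first part of Assumption~3.

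\emph{Weight mismatch.} Let $u$ be the uniform probability vector on $S_r$, or on all CMs if $S_r$ is empty. By symmetry, $\E_ru=p$. If $S_r$ is nonempty, then $\|a^{(r)}-u\|_1\leq2\sum_ic_i\leq4R/N$. Hence $\delta_r\leq\E_r\|a^{(r)}-u\|_1=o(1)$.

\emph{Variance and iterates.} Every CM in $S_r$ ends the round at $T(\theta^{(r)})$, where
\[
T(x)=x-\eta\cos x-\eta\cos(x-\eta\cos x-\eta M).
\]
Each local step has length at most $\eta(1+M)=\pi$, so all CMs end within $4\pi$ of that point. When $S_r$ is nonempty, the weight outside $S_r$ is at most $2R/N$. Therefore
\begin{equation}
\label{eq:stall}
\E_r\big|\theta^{(r+1)}-T(\theta^{(r)})\big|^2=o(1).
\end{equation}
The left side is at least $\eta^2$ times the conditional variance of $H^{(r)}$, so the second part of Assumption~3 holds with $\sagg=o(1)$. Moreover, $T$ is continuous and $T(0)=-\eta-\eta\cos(-\pi)=0$. By~\eqref{eq:stall} and induction, $\theta^{(r)}\to0$ in probability for each $r\leq R$.

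\emph{Comparison.} It follows that $A_R\to\cos^20=1$, while the right side of~\eqref{eq:target} tends to $2/(\eta R)+48\eta^2$. For $\eta=0.1$ and $R=100$, this limit is $0.68$, so~\eqref{eq:target} fails for large $N$. With any other absolute constants, the limit is below one once $\eta$ is small and $\eta R$ is large.
\end{IEEEproof}

These scores can be made a fixed function of the trained local model. Give each CM a scalar head $\phi$ and the loss $\sin\theta+\xi\theta+\zeta\psi(\phi)$, where $\zeta$ is a mean-zero function of $\xi$ with three distinct nonzero values. This changes neither $F_i$ nor $v_i$, and the head moves from $\phi$ to $\phi-\eta\zeta\psi'(\phi)$. Choose $\psi'$ at one reachable point at a time so that its three successors are new, which excludes only finitely many values. After $2R$ levels, interpolate by a polynomial. The head then determines the round and all of the CM's samples, and hence its score. The example is artificial: it concerns what the assumptions imply, and has no bearing on the simulations in~\cite{hc}.

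\section{Conclusion}

This paper reduced the convergence analysis of reliability-weighted hierarchical federated learning to the ordinary SGD descent step~\eqref{eq:descent} and two inequalities, \eqref{eq:start} and~\eqref{eq:step}, for the averaged gradients of a round. No estimate of the distance between local and global models is needed. The resulting bound holds under the original five assumptions. It improves every constant when the weighting preserves the gradient bound, and it yields the original inequality whenever $\Gamma\leq\sqrt{20}\,G$. Some proviso of this kind is necessary, since adaptive weights can otherwise hold the iterates near a point with a large gradient.

\end{document}
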